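# Rich two-layer ReLU networks, stopped early, learn asymptotically exact equality from three symbols

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner can pass a same-different test by measuring similarity, without representing equality. We prove that a standard neural network can learn equality itself, and from very little data. We study a two-layer ReLU network without biases, trained by gradient flow on the nine noiseless pairs formed from three random symbols, and stopped after a small fixed drop in the loss. Let the width and the input dimension $d$ grow, with learning richness $\gamma$ a large enough power of $d$. Then the error probability tends to zero on every nonzero equal pair and on every unequal pair at a fixed relative distance, however small, provided the pair is chosen independently of training. Two symbols of equal length give expected accuracy at most $3/4$.

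At the same stopping time, richness has a sharp threshold. Take three symbols, the initialization of Tong and Pehlevan, and $\gamma=d^\theta$ with $\theta>-1/2$. Accuracy jumps from chance to perfect at $\theta\approx1.08$, and above this point the smallest detectable difference follows an explicit power law. A suitable weight decay can replace early stopping. The mechanism is a race: units that detect difference grow exponentially faster than units that detect sameness, because three numbers cannot have pairwise opposite signs.

**Keywords:** equality reasoning; same-different; learning richness; gradient flow; out-of-distribution generalization

## 1 Introduction

Equality is an all-or-none relation that applies to any objects. Much of the dispute over same-different (SD) learning concerns whether a learner has acquired a relation of this kind. Penn et al. (2008) argue that animals pass SD tests using graded perceptual cues. Marcus (2001) argues that ordinary neural networks cannot extend identity beyond their training items.

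Tong and Pehlevan (2025) propose that the answer depends on *learning richness*, the degree to which training changes a network's representations. In their experiments, a rich multi-layer perceptron (MLP) generalizes from a handful of symbols. Their theory of this regime has two parts: a theorem for quadratic activations with infinitely many symbols, and a heuristic for ReLU networks. The heuristic predicts about 91 percent accuracy from three symbols, and perfect accuracy only as the number of symbols diverges.

Even perfect accuracy on their test would leave the original question open. Independent random vectors in high dimension are nearly orthogonal, so a fixed similarity threshold passes the test while calling every near copy *same*. Can gradient training produce equality itself? If so, how many symbols and how much richness does it take?

**Contributions.** All results concern two-layer ReLU MLPs without biases on the noiseless task. The positive results are for gradient flow on both layers at finite width.

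- We prove that three random symbols suffice. After a small fixed drop in the loss, the error on any test pair chosen independently of training vanishes as width, dimension and richness grow suitably. This includes near copies, which never occur in training (Theorem 1).
- We prove that two symbols of equal length do not suffice, at any width or richness (Theorem 2).
- At the same stopping time, we find the critical exponent of richness and the exponent of the smallest detectable difference, for each fixed number $L\ge3$ of random symbols (Theorem 3).
- For uncentered networks and weight decay in a suitable interval, we prove that with high probability almost every pair is classified correctly at all large times (Theorem 4).
- For arbitrary symbols whose *different* examples contain an odd cycle, a wide early-stopped network rejects almost every unequal pair in the rich limit. It accepts almost every equal pair under one further inequality (Theorem 5).

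### 1.1 Related work

Impossibility theorems for identity rules use symmetries of the encoding (Brugiapaglia et al., 2020; Boix-Adserà et al., 2024). They apply, for example, to one-hot codes, where new symbols are exactly orthogonal to the training symbols. Such inputs lie in the exceptional subspaces of our Theorem 4. Boix-Adserà et al. also prove that transformers in a kernel regime generalize to unseen symbols, with an error bound that vanishes as the diversity of training symbols diverges. Geiger et al. (2023) show experimentally that MLPs learn equality from random codes, and construct arbitrarily accurate solutions by hand. We know of no earlier proof that a gradient-trained MLP reaches vanishing error on unseen symbols from a bounded training vocabulary.

Parallel and antiparallel weight vectors, and the need for dominant negative readouts, were identified by Tong and Pehlevan (2025). They estimate the ratio of negative to positive readouts to be about $1.5$, and predict accuracy $3/4$ for two symbols. We show that in early training the ratio diverges with richness.

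Our method builds on the study of small initialization. The relation between scale and laziness is due to Chizat et al. (2019). That small ReLU units follow a fixed correlation function goes back to Maennel et al. (2018), and was developed by Lyu et al. (2021), Min et al. (2024), and Boursier and Flammarion (2024). Unequal growth rates of positive and negative units appear in Boursier et al. (2022), for orthogonal inputs. We also use the balance law of Du et al. (2018).

## 2 Setup

An input is a pair $x=(z;z')\in\mathbb R^{2d}$. Training uses $L$ distinct symbols $s_1,\dots,s_L\in\mathbb R^d$. We call them *random* if they are i.i.d. $\mathcal N(0,I/d)$ or i.i.d. uniform on the unit sphere.

Let $\langle\cdot\rangle$ denote the average over a uniform ordered pair $i\ne j$. The training distribution gives $(s_i;s_i)$ with label $+1$ half of the time, and $(s_i;s_j)$ with label $-1$ otherwise. We list its examples as $x_n$, with labels $y_n$ and masses $\omega_n$. The loss is
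$$\mathcal L=\sum_n\omega_n\log\big(1+e^{-y_nf(x_n)}\big).$$

Tong and Pehlevan use an MLP of width $m$ with weights of variance $1/m$, and divide its output by $\gamma\sqrt d$. The parameter $\gamma$ is the richness. Absorbing this factor into the weights changes gradient flow only by a unit of time, and gives
$$f(x)=\sum_{k=1}^m a_k\,\phi(w_k\cdot x),\qquad a_k(0)\sim\mathcal N\Big(0,\frac{\varepsilon^2}m\Big),\quad w_k(0)\sim\mathcal N\Big(0,\frac{\nu^2\varepsilon^2}mI\Big),\qquad \varepsilon^2=\frac1{\gamma\sqrt d}.\tag{1}$$
Here $\phi$ is the ReLU, the initial weights are independent, and $\nu\in(0,1]$. Their main model has $\nu=1$, and their Appendix C uses $\nu^2=m/d$. They *center* the network by subtracting its initial output. Except in Theorem 4, our results hold with or without centering.

Gradient flow with weight decay $\eta\ge0$ is
$$\dot a_k=\sum_nr_n\phi(w_k\cdot x_n)-\eta a_k,\qquad \dot w_k=a_k\sum_nr_n\phi'_{kn}x_n-\eta w_k,\qquad r_n=\frac{\omega_ny_n}{1+e^{y_nf(x_n)}}.\tag{2}$$
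The factor $\phi'_{kn}(t)$ is the derivative of $\phi$ at $w_k\cdot x_n$, and may take any value in $[0,1]$ at the kink. A *trajectory* is an absolutely continuous curve that satisfies (2) almost everywhere. Trajectories exist (Appendix C.2), and our estimates hold for all of them at once.

Unless stated otherwise, $\eta=0$ and training stops at
$$T_\Delta=\inf\{t:\mathcal L(t)\le\log2-\Delta\}.$$

### 2.1 Equality and similarity

The network *accepts* a pair if $f>0$ and *rejects* it if $f<0$. It *errs* if it fails to accept an equal pair or fails to reject an unequal one. We also count $T_\Delta=\infty$ as an error. For $x\ne0$, put
$$\delta(x)=\|z-z'\|/\|x\|\quad\text{if }z\ne z',\qquad\delta(x)=1\quad\text{if }z=z'.$$

A sequence of learners is *asymptotically exact* if, for each $\delta_0>0$, its error probability tends to zero uniformly over all $x$ with $\delta(x)\ge\delta_0$. The probability is over the training symbols and the initialization. No test distribution enters this definition, and a fixed similarity threshold fails it.

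## 3 Same-different task analysis

We first describe the mechanism, and then state its consequences. Proofs are in the appendices.

### 3.1 A race between two populations

While the outputs are small, each unit is driven by $G(w)=\frac12\sum_n\omega_ny_n\phi(w\cdot x_n)$. Write $w=(p+q;\,p-q)$, so that
$$w\cdot x=p\cdot(z+z')+q\cdot(z-z').$$
A unit is *parallel* if $q=0$ and *antiparallel* if $p=0$. With $p_i=p\cdot s_i$ and $q_i=q\cdot s_i$,
$$G(w)=\tfrac18\big\langle|p_i|+|p_j|-\max\big(|p_i+p_j|,\,|q_i-q_j|\big)\big\rangle.\tag{3}$$
The fastest growth rates of units with positive and negative readouts are
$$\lambda_+=\max_{\|w\|=1}G(w),\qquad\lambda_-=\max_{\|w\|=1}\big(-G(w)\big).$$

**Lemma 1.** *For any $L\ge3$ distinct symbols, $\lambda_+<\lambda_-$. For $L\ge2$ orthonormal symbols,*
$$\frac{\lambda_+}{\lambda_-}=\kappa_L:=\frac{2\sqrt3\,\lfloor L^2/4\rfloor}{L\sqrt{L^2-1}}.$$
*In particular $\kappa_2=1$, and $\sqrt{2/3}\le\kappa_L\le\sqrt{4/5}$ for $L\ge3$.*

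We will show that the output has three parts.

1. A negative part depends only on $z-z'$, vanishes when $z=z'$, and grows like $e^{2\lambda_-t}$.
2. A positive part grows like $e^{2\lambda_+t}$.
3. A remnant of the initialization grows at most like $e^{\lambda_-t}$.

The third bound holds because the parallel component of a negative unit never grows beyond the scale of its initialization. When $\lambda_-<2\lambda_+<2\lambda_-$, the first part decides unequal pairs and the second decides equal pairs.

### 3.2 Three symbols suffice

**Theorem 1.** *Fix $L\ge3$ and use random symbols. There are $\Delta_0,c,C>0$, depending only on $L$, with the following property. Let $0<\Delta\le\Delta_0$ and $Q=\Delta\gamma\sqrt d$. For all $d,m,\gamma$, all $\nu\in(0,1]$, and every fixed $x\ne0$,*
$$\Pr\big(\text{the network errs on }x\text{ at time }T_\Delta\big)\le\frac C{\delta(x)}\Big(Q^{-1/10}+\nu\sqrt d\,Q^{-3/10}\Big)+Ce^{-c\min(m,d)}.$$

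For fixed $\Delta$ and $\nu=1$, the network is therefore asymptotically exact when $m,d\to\infty$ and $\gamma\gg d^{7/6}$. For $\nu^2=m/d$ it is asymptotically exact already at $\gamma=1$, provided $1\ll m\ll d^{3/10}$.

The bound may be averaged over any test distribution that is independent of training. On the Gaussian test set, $1/\delta(x)$ has bounded mean, so accuracy tends to one in both cases. The same bound holds for full-batch gradient descent in the limit of small step size (Appendix C.2).

### 3.3 Two symbols of equal length do not suffice

**Theorem 2.** *Let $L=2$ and $\|s_1\|=\|s_2\|$. Train by gradient descent, or by SGD with i.i.d. examples, using any width, richness, step size and weight decay. Stop by any rule that depends only on the history of the training loss. For independent $z,z'\sim\mathcal N(0,I/d)$, the network rejects $(z;z')$ with probability at most $1/2$. Its expected accuracy on the balanced Gaussian test set is at most $3/4$.*

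For random symbols on the unit sphere, three is thus the exact minimum for these training procedures.

### 3.4 Critical richness

Define
$$\theta_L=\frac1{2\kappa_L-1}-\frac12,\qquad\psi_L(\theta)=(1-\kappa_L)\Big(\theta+\frac12\Big).$$

**Theorem 3.** *Fix $L\ge3$, $0<\Delta\le\Delta_0$ and $\theta>-1/2$. Use random symbols, $\nu=1$ and $\gamma=d^\theta$. Let $d\to\infty$ and $m\to\infty$ at any relative rate, and let $x=x_d\neq0$ be any deterministic sequence of pairs. Each of the following holds at time $T_\Delta$ with probability tending to one.*

1. *If $\theta<\theta_L$, the network rejects $x$, whether or not $z=z'$.*
2. *If $\theta>\theta_L$ and $z=z'$, it accepts $x$.*
3. *If $\theta>\theta_L$ and $z\ne z'$, it rejects $x$ when $\delta(x)\ge d^{-\psi}$ for a fixed $\psi<\psi_L(\theta)$. It accepts $x$ when $\delta(x)\le d^{-\psi}$ for a fixed $\psi>\psi_L(\theta)$.*

Balanced Gaussian test accuracy therefore jumps from $1/2$ to $1$ at $\theta_L$. Above the threshold, the smallest detectable relative difference is $(\gamma\sqrt d)^{-(1-\kappa_L)+o(1)}$.

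| $L$ | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|
| $\kappa_L$ | 0.816 | 0.894 | 0.849 | $\sqrt3/2$ |
| $\theta_L$ | 1.080 | 0.768 | 0.935 | $\sqrt3/2$ |

Training accuracy is perfect on both sides of the threshold (Lemma 6). Below it, the network fails because a new symbol mostly excites weight directions that training never touched.

### 3.5 Same-different with weight decay

Weight decay slows both populations equally. It can keep the outputs small forever, so that the race never ends.

**Theorem 4.** *Fix $L\ge3$, and use random symbols and an uncentered network. There are $c,C>0$ and $0<\eta_1<\eta_2$, depending only on $L$, with the following property. If $\eta\in[\eta_1,\eta_2]$ and $\gamma\sqrt d\ge C$, then with probability at least $1-Ce^{-c\min(m,d)}$:*

1. *Every pair such that $z-z'$ is not orthogonal to all the vectors $s_i-s_j$ is rejected at all sufficiently large times.*
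2. *Every pair $(z;z)$ with $z$ outside one hyperplane, determined by the symbols, is accepted at all sufficiently large times.*
3. *The outputs on the training set do not all tend to zero.*

Here neither the width nor the richness has to grow with $d$.

### 3.6 Arbitrary symbols

The gap between the two rates does not need random symbols or a complete training set. Let $\langle\cdot\rangle$ now refer to any symmetric distribution $\mu$ on ordered pairs $i\ne j$ in which every symbol occurs. Its support is a graph on the symbols. Define the training distribution and $\lambda_\pm$ as before.

**Theorem 5.** *Fix $d,m,\nu$, any distinct symbols, and a distribution $\mu$ whose graph contains an odd cycle. Draw the initial weights divided by $\varepsilon$ once, and let $\gamma\to\infty$. Stop at times $t_\gamma\to\infty$ such that $e^{2\lambda_-t_\gamma}/\gamma\to0$. There are hyperplanes $H_\pm\subset\mathbb R^d$ and constants $c,C>0$, depending only on the symbols and $\mu$, such that with probability at least $1-Ce^{-cm}$:*

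1. *Every pair with $z-z'\notin H_-$ is rejected for all large $\gamma$. Moreover, $f(z'';z'')/f(z;z')\to0$ for every $z''$.*
2. *If $2\lambda_+>\lambda_-$, every pair $(z;z)$ with $z\notin H_+$ is accepted for all large $\gamma$.*

## 4 Discussion

An MLP with no relational module can approach the all-or-none rule for equality after seeing three symbols. Theorem 3 gives a quantitative form to the passage from perceptual to conceptual behavior described by Wasserman et al. (2017) and modeled by Tong and Pehlevan. Transfer to new symbols begins abruptly at a critical richness, and the judgment then sharpens by a power law.

The effect is not margin maximization. Fix the symbols. If $f(s_1;s_1)$ is at least a fixed fraction of the Lipschitz constant of $f$, then $f$ accepts a fixed open cone, so its error on Gaussian unequal pairs is bounded below. The effect is also invisible with quadratic activations. In that case $G=\frac14\langle(p_i-p_j)^2-(q_i-q_j)^2\rangle$, and the two rates always agree.

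The results have several limits. The constants depend on $L$ and are not explicit, and we have not tested the asymptotics numerically. Both $\Delta_0$ and the weight decay interval may be small. Exactness concerns the sign of the output, and confidence on equal pairs vanishes in the limit. We do not analyze unregularized training beyond $T_{\Delta_0}$, so the threshold of Theorem 3 need not describe later times. Biases, noise and large step sizes lie outside our positive results.

# Appendix

## A Growth rate details

We allow a general $\mu$, as in Section 3.6. By definition,
$$G=\tfrac14\big\langle\phi(2p_i)-\phi(p_i+p_j+q_i-q_j)\big\rangle.$$
Substitute $\phi(u)=(u+|u|)/2$. The linear terms cancel because $\mu$ is symmetric. Averaging $(i,j)$ with $(j,i)$ and using $|A+B|+|A-B|=2\max(|A|,|B|)$ gives (3). In particular, $G$ is even.

Put
$$G_+(p)=\tfrac18\langle|p_i|+|p_j|-|p_i+p_j|\rangle,\qquad G_-(q)=\tfrac18\langle|q_i-q_j|\rangle.$$
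By (3), $-G_-(q)\le G(w)\le G_+(p)$. Equality holds on the left if $p=0$, and on the right if $q=0$. Since $\|w\|^2=2\|p\|^2+2\|q\|^2$, the rate $\lambda_\pm$ is the maximum of $G_\pm$ on the sphere of radius $1/\sqrt2$.

**Maximizers of $G_-$ have no ties.** Suppose that a maximizer has $q_i=q_j$ on an edge. Then $v=s_i-s_j$ is nonzero and orthogonal to $q$. Every term of $G_-$ is convex, and the term of this edge has a kink at $q$. Hence
$$G_-(q+tv)+G_-(q-tv)\ge2G_-(q)+ct\qquad(t>0)$$
for some $c>0$. Since $\|q\pm tv\|=\|q\|+O(t^2)$, this contradicts maximality.

**An odd cycle gives $\lambda_+<\lambda_-$.** For real numbers, $|A|+|B|-|A+B|\le|A-B|$, with equality exactly when $|A|=|B|$. Thus $G_+\le G_-$.

If $\lambda_+=\lambda_-$, a maximizer $p$ of $G_+$ also maximizes $G_-$, and has $|p_i|=|p_j|$ on every edge. It has no ties, so $p_i=-p_j\ne0$ on every edge. This is impossible on an odd cycle. For uniform $\mu$ and $L\ge3$, the graph contains a triangle.

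**Orthonormal symbols and uniform $\mu$.** Sort the $q_i$ increasingly. The classical Cauchy–Schwarz bound for Gini's mean difference gives
$$G_-(q)=\frac{\sum_i(2i-L-1)q_{(i)}}{4L(L-1)}\le\frac{\sqrt{L(L^2-1)/3}}{4L(L-1)}\,\|q\|.$$
Equality holds for $q$ in the span of the symbols with equally spaced coordinates of mean zero, in any order.

Next let $I=\{i:p_i>0\}$ have $l$ elements. Using $\min(|p_i|,|p_j|)\le\big(l|p_i|+(L-l)|p_j|\big)/L$,
$$G_+(p)=\frac{\sum_{i\in I,\,j\notin I}\min(|p_i|,|p_j|)}{2L(L-1)}\le\frac{l(L-l)\sum_i|p_i|}{2L^2(L-1)}\le\frac{\lfloor L^2/4\rfloor}{2L(L-1)\sqrt L}\,\|p\|.$$
Equality holds for $p$ in the span with all $|p_i|$ equal and $l=\lfloor L/2\rfloor$.

The ratio of the two constants is $\kappa_L$. It equals $\frac{\sqrt3}2(1-L^{-2})^{1/2}$ for odd $L$, and $\frac{\sqrt3}2(1-L^{-2})^{-1/2}$ for even $L$. This proves Lemma 1. ∎

## B Training dynamics details

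### B.1 Notation

We treat two settings together.

- **Setting I.** Here $L\ge3$ and $\mu$ is uniform. The Gram matrix $\Gamma$ of the symbols is close to the identity, and $\xi_0=\|\Gamma-I\|$. The rates $\lambda_\pm$ are those of orthonormal symbols. Constants depend only on $L$.
- **Setting II.** The symbols and $\mu$ are as in Theorem 5, the rates $\lambda_\pm$ are their own, and $\xi_0=0$. Constants depend on the symbols and $\mu$.

In Setting I, write the matrix of symbols as $U\Gamma^{1/2}$, where $U$ has orthonormal columns. Each symbol is within $C\xi_0$ of the corresponding column of $U$. So in both settings
$$\pm G(w)\le(\lambda_\pm+C\xi_0)\|w\|.\tag{B.1}$$

Let $V$ be the span of the symbols, and let $W$ be the span of the vectors $s_i-s_j$ over edges. The training inputs span
$$\mathcal X=\{(p+q;p-q):p\in V,\ q\in W\}.$$
Let $\Pi$ and $\Pi_W$ be the orthogonal projections onto $\mathcal X$ and $W$.

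Multiply all weights by $e^{\eta t}$. This removes the decay terms from (2), with the same functions $r_n(t)$. The component $b_k$ of a hidden weight orthogonal to $\mathcal X$ is then constant. From now on, $w_k=(p_k+q_k;p_k-q_k)$ denotes the component in $\mathcal X$. Thus
$$e^{2\eta t}f(x)=\sum_ka_k\phi\big((w_k+b_k)\cdot x\big)-\chi\sum_ka_k(0)\phi\big((w_k(0)+b_k)\cdot x\big),\tag{B.2}$$
where $\chi=1$ for a centered network, in which case $\eta=0$, and $\chi=0$ otherwise.

Define
$$R_k=(a_k^2+\|w_k\|^2)^{1/2},\quad\rho_k=R_k(0),\quad F=\max_n|f(x_n)|,\quad\xi=\xi_0+F,\quad\Xi(t)=\int_0^t\xi.$$
Note that $|r_n-\omega_ny_n/2|\le F/4$.

A time $t$ is *admissible* if $\xi\le\xi_*$ on $[0,t]$, where $\xi_*\le1$ is a small constant. At such a time, $\Xi(t)\le\xi_*t$. The constants that multiply $\xi$ or $\Xi$ below do not depend on $\xi_*$, so we may shrink $\xi_*$ as needed.

### B.2 Directions of fastest growth

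We fix finitely many unit vectors in $\mathcal X$, called *seeds*. Each has a sign $\sigma$.

In Setting II, the negative seeds are $\pm e_-$, where $e_-$ is an antiparallel maximizer of $-G$. If $\lambda_+>0$, the positive seeds are $\pm e_+$, where $e_+$ is a parallel maximizer of $G$. These vectors lie in $\mathcal X$ because $G(w)=G(\Pi w)$.

In Setting I there is one negative seed for each permutation $\pi$. It has $p=0$, and $q_i-q_j$ is a fixed positive multiple of $\pi(i)-\pi(j)$. The positive seeds are $\pm e_+$. Here $e_+$ has $q=0$ and all $|p_i|$ equal, with $p_i>0$ exactly when $i\le l:=\lfloor L/2\rfloor$.

The one-sided derivative of $G$ at $e$ is
$$D_e(u)=\tfrac12\sum_n\omega_ny_n\big[\mathbf 1_{e\cdot x_n>0}\,u\cdot x_n+\mathbf 1_{e\cdot x_n=0}\,\phi(u\cdot x_n)\big].$$

**Lemma 2.** *Let $\xi_0\le\xi_*$, let $e$ be a seed of sign $\sigma$, and let $u\in\mathcal X$ be orthogonal to $e$. Every nonzero $|e\cdot x_n|$ is at least $c$, and*
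$$\sigma G(e)\ge\lambda_\sigma-C\xi_0,\qquad\sigma D_e(u)\le C\xi_0\|u\|.$$
*The positive seeds of Setting I satisfy the stronger bound $D_e(u)\le-c\|u\|$.*

*Proof.* First let $\xi_0=0$. Every seed maximizes $\sigma G$ on the unit sphere. Hence $\sigma G(e+tu)\le\lambda_\sigma(1+t^2\|u\|^2)^{1/2}$, which gives $\sigma D_e(u)\le0$.

For the stronger bound, it suffices by evenness to treat $e_+$. Let $u$ have components $p,q$. Put $h_i=p_i$ for $i\le l$ and $h_i=-p_i$ for $i>l$. Orthogonality to $e_+$ means $\sum_ih_i=0$. By (3),
$$D_{e_+}(u)=\frac1{4L(L-1)}\sum_{i\le l<j}\big[h_i+h_j-\max(|h_i-h_j|,|q_i-q_j|)\big].$$
Let $H=\sum_{i\le l}h_i$. Over the displayed range, $\sum(h_i+h_j)=(L-2l)H$ and $\sum(h_i-h_j)=LH$. Since $0\le L-2l\le1$,
$$D_{e_+}(u)\le-c\sum_{i\le l<j}\max(|h_i-h_j|,|q_i-q_j|).$$
This sum vanishes only if the $h_i$ are all equal and the $q_i$ are all equal. Then $p=0$ because $\sum_i h_i=0$, and $q=0$ because $q\in W$. Compactness gives the claim.

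Now let $\Gamma$ vary near $I$, and use the coordinates given by $U$. The inputs, the seeds and the projections onto $\mathcal X\cap e^\perp$ are smooth functions of $\Gamma$. By construction, the signs of the numbers $e\cdot x_n$, including the zeros, do not change. So $G(e)$ and the maximum of $\sigma D_e$ over unit vectors in $\mathcal X\cap e^\perp$ change by $O(\xi_0)$. ∎

For a small constant $\zeta>0$, let
$$\mathcal K_e=\{\tau e+u:\ \tau>0,\ u\in\mathcal X\cap e^\perp,\ \|u\|\le\zeta\tau\}.$$
If $\zeta$ is small enough, two covering properties hold.

- **(K1)** For each *different* training example $x_n$, some negative seed $e$ has $w\cdot x_n\ge c\tau$ throughout $\mathcal K_e$. This holds because negative seeds have no ties and come in opposite pairs.
- **(K2)** In Setting I, for each $v\in\mathbb R^d$, some negative seed $e$ has $q\cdot v\ge c\tau\|\Pi_Wv\|$ throughout $\mathcal K_e$. This holds because the $q$ components of these seeds form a symmetric set spanning $W$, uniformly for $\Gamma$ near $I$.

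Unit $k$ is *seeded at $e$* if $w_k(0)\in\mathcal K_e$ and $\sigma a_k(0)\ge\varepsilon/\sqrt m$. Since $\dim\mathcal X\le2L$, this has probability at least $c$.

Let $\mathcal E$ be the event that at least $cm$ units are seeded at each seed and that $\sum_k\rho_k^2\le C\varepsilon^2$. Binomial and chi-squared tail bounds give $\Pr(\mathcal E\mid\text{symbols})\ge1-Ce^{-cm}$.

### B.3 Growth of individual units

**Lemma 3.** *(a) At every time, $R_k\le\rho_ke^{\lambda_\sigma t+C\Xi}$, where $\sigma$ is the sign of $a_k(t)$.*

*(b) Let unit $k$ be seeded at a seed $e$ of sign $\sigma$, and write $w_k=\tau_ke+u_k$ with $u_k\perp e$. At admissible times, $\sigma a_k>0$, $w_k\in\mathcal K_e$, and*
$$\|u_k\|\le\rho_k+C\tau_k\max_{[0,t]}\xi.$$
*For positive seeds in Setting I, $\|u_k\|\le\rho_k$. At admissible times $t\ge1$,*
$$\min(|a_k|,\tau_k)\ge\frac{c\,\varepsilon}{\sqrt m}\,e^{\lambda_\sigma t-C\Xi}.$$

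*Proof.* Drop the index $k$, and put $g=\sum_nr_n\phi'_nx_n$. Then $\dot w=ag$ and $\dot a=g\cdot w$, so $a^2-\|w\|^2$ is constant.

(a) On an interval where $a$ has sign $\sigma$, (B.1) gives
$$\tfrac d{dt}R^2=4a\,g\cdot w\le2(\lambda_\sigma+C\xi)R^2.$$
At a zero of $a$, the conservation law gives $R\le\rho$. Integrate from the last zero of $a$, or from time $0$ if there is none.

(b) Put $A=\sigma a$ and $\lambda=\lambda_\sigma$. Suppose that $A>0$, $\tau>0$ and $\|u\|\le2\zeta\tau$. For small $\zeta$, the number $w\cdot x_n$ has the sign of $e\cdot x_n$ whenever the latter is nonzero. When $e\cdot x_n=0$, we have $\phi'_n\,u\cdot x_n=\phi(u\cdot x_n)$. Whatever values are chosen at the kinks, it follows that
$$g\cdot e=G(e)+O(F),\qquad g\cdot u=D_e(u)+O(F\|u\|).$$
Lemma 2 now gives, almost everywhere,
$$\dot\tau\ge(\lambda-C\xi)A,\qquad\dot A\ge(\lambda-C\xi)\tau-C_1\|u\|,\qquad\tfrac d{dt}\|u\|\le C\xi A.$$

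Choose $\zeta$ small, and then $\xi_*$ small. These inequalities then imply
$$\dot\tau\ge\lambda A/2,\qquad\dot A\ge\lambda\tau/2,\qquad\tfrac d{dt}\|u\|\le C\xi\dot\tau\le\zeta\dot\tau.$$
Thus $A$ and $\tau$ increase, $w$ stays in $\mathcal K_e$, and the first bound on $\|u\|$ follows. For positive seeds in Setting I, Lemma 2 gives $\frac d{dt}\|u\|\le(-c+CF)A\le0$ wherever $u\ne0$. So $\|u\|$ does not increase.

Finally, let $\Phi=A+\tau-(C_1/\lambda)\|u\|$. For small $\zeta$ we have $\Phi\ge(A+\tau)/2$, and so
$$\dot\Phi\ge\lambda\Phi-C\xi(A+\tau)\ge(\lambda-2C\xi)\Phi.$$
Hence $A+\tau\ge\frac{\varepsilon}{2\sqrt m}e^{\lambda t-2C\Xi}$. Integrating $\dot\tau\ge\lambda A/2$ and $\dot A\ge\lambda\tau/2$ over $[t-1,t]$ shows that both $A(t)$ and $\tau(t)$ are at least $c\,[A(t-1)+\tau(t-1)]$. ∎

### B.4 Negative units remain nearly antiparallel

The next lemma controls every negative unit, whether or not it is seeded.

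**Lemma 4.** *On $\mathcal E$, at every admissible time, $a_k<0$ implies $\|p_k\|\le C\rho_k$.*

*Proof.* Put $\alpha_i=1/(1+e^{f(s_i;s_i)})$ and $\beta_{ij}=1/(1+e^{-f(s_i;s_j)})$. Consider a unit with $a<0$, and drop its index. By (2),
$$p\cdot\dot p=\frac{|a|}4\Big[\big\langle\beta_{ij}\phi'_{ij}(p_i+p_j)\big\rangle-2\big\langle\alpha_i\phi(p_i)\big\rangle\Big],$$
where $\phi'_{ij}\in[0,1]$ is the derivative on the example $(s_i;s_j)$. The product of $\phi'_{ij}$ and $p_i+p_j$ is at most $\phi(p_i)+\phi(p_j)$. Therefore
$$p\cdot\dot p\le\frac{|a|}2\big(\max\beta-\min\alpha\big)\langle\phi(p_i)\rangle.\tag{B.3}$$
Moreover, $\max\beta\le\min\alpha$ whenever $f(x_n)+f(x_{n'})\le0$ for every *same* training example $x_n$ and every *different* training example $x_{n'}$.

By Lemma 3(a), the positive units and the centering term contribute at most $C\varepsilon^2e^{2\lambda_+t+C\Xi}$ to (B.2) on any training example. By Lemma 3(b) and (K1), the negative units contribute at most $-c\varepsilon^2e^{2\lambda_-t-C\Xi}$ on each *different* example. Since $\lambda_+<\lambda_-$ and $\xi_*$ is small, there is a constant $t_0$ such that the right side of (B.3) is nonpositive at all admissible $t\ge t_0$.

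For $t\le t_0$, Lemma 3(a) gives $R_k\le C\rho_k$. For $t>t_0$, let $t'$ be the later of $t_0$ and the last zero of $a_k$ before $t$, if there is one. Then $\|p_k(t')\|\le C\rho_k$, and $\|p_k\|$ does not increase on $[t',t]$. ∎

### B.5 The learned function

Put $B(x)=\varepsilon^{-1}\big(\sum_k(b_k\cdot x)^2\big)^{1/2}$.

**Lemma 5.** *In Setting I, on $\mathcal E$, at admissible times $t\ge1$, we have for all $x$*
$$\varepsilon^{-2}e^{2\eta t}f(x)=P(x)-N(z-z')+J(x),$$
*where, with $K=Ce^{C\Xi(t)}$,*
$$\begin{aligned}K^{-1}e^{2\lambda_+t}\,|e_+\cdot x|&\le P(x)\le Ke^{2\lambda_+t}\,\|\Pi x\|,\\ K^{-1}e^{2\lambda_-t}\,\|\Pi_Wv\|&\le N(v)\le Ke^{2\lambda_-t}\,\|\Pi_Wv\|,\\ |J(x)|&\le Ke^{\lambda_-t}\big(\|\Pi x\|+B(x)\big).\end{aligned}$$

*Proof.* Let $\hat w_k=\tau_ke$ if unit $k$ is seeded at a positive seed $e$, and let $\hat w_k=w_k$ otherwise. Define
$$P(x)=\varepsilon^{-2}\sum_{a_k>0}a_k\phi(\hat w_k\cdot x),\qquad N(v)=\varepsilon^{-2}\sum_{a_k<0}|a_k|\,\phi(q_k\cdot v).$$
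The upper bounds follow from Lemma 3(a). All terms are nonnegative, so for the lower bounds we keep only seeded units and apply Lemma 3(b). For $P$ we use the seeds $\pm e_+$, and for $N$ the seed given by (K2).

Passing from (B.2) to $P-N$ discards the centering term and each $b_k$. It also discards $u_k$ for seeded positive units and $(p_k;p_k)$ for negative units. These last two kinds of vector lie in $\mathcal X$ and have norm at most $C\rho_k$, by Lemmas 3 and 4. Since $\phi$ is 1-Lipschitz and $|a_k|\le\rho_ke^{\lambda_-t+C\Xi}$,
$$|J(x)|\le C\varepsilon^{-2}e^{\lambda_-t+C\Xi}\sum_k\rho_k\big(\rho_k\|\Pi x\|+|b_k\cdot x|\big).$$
Cauchy–Schwarz finishes the proof. ∎

By Lemma 1, $2(1-\kappa_L)>0.21$ and $2\kappa_L-1>0.63$. We take $\xi_*$ so small that, at admissible times in Setting I,
$$K^2e^{-2(\lambda_--\lambda_+)t}\le Ce^{-0.21\lambda_-t},\qquad K^2e^{-\lambda_-t}\le K^2e^{-(2\lambda_+-\lambda_-)t}\le Ce^{-0.63\lambda_-t}.\tag{B.4}$$
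By Lemma 3(a), we may also assume that $F\le C\varepsilon^2e^{2.1\lambda_-t}$ at these times on $\mathcal E$.

## C Generalization details

### C.1 Proof of Theorem 1

**Lemma 6.** *In Setting I, suppose that $\eta=0$, $\xi_0\le\xi_*/2$, $\Delta\le2\Delta_0$ and $\varepsilon^2\le c\Delta$, where $\Delta_0$ and $c$ are small constants. On $\mathcal E$, the time $T_\Delta$ is finite, admissible and at least $1$. At this time every training example is classified correctly, and $2\Delta\le F\le C\Delta$.*

*Proof.* We use the identity
$$\log2-\mathcal L=\sum_n\omega_n\Big[\tfrac12y_nf(x_n)-\log\cosh\tfrac12f(x_n)\Big].\tag{C.1}$$
Its right side is at most $F/2$.

On training examples, $B=0$. Also $|e_+\cdot(s_i;s_i)|\ge c$ and $\|\Pi_W(s_i-s_j)\|\ge c$. By Lemma 5 and (B.4), there is a constant $t_1\ge1$ such that every training example is classified correctly at admissible times $t\ge t_1$. At these times, (C.1) and $\log\cosh(u/2)\le u^2/8$ give $\log2-\mathcal L\ge cF$.

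At admissible times $t\le t_1$, we have $F\le C\varepsilon^2<\Delta$, so the loss has not reached its target. Consequently $F\le C\Delta<\xi_*/2$ at all admissible times up to $T_\Delta$. By continuity, every time up to $T_\Delta$ is admissible, and $T_\Delta>t_1$.

Finally, for $t_1\le t\le T_\Delta$, and after enlarging $t_1$ if needed, Lemma 5 gives
$$c\varepsilon^2e^{2\lambda_-t-C\Xi}\le F\le C\varepsilon^2e^{2\lambda_-t+C\Xi}.\tag{C.2}$$
The left side grows exponentially, so $T_\Delta<\infty$. ∎

Normalize $\|x\|=1$. Since $\delta(x)\le\sqrt2$, the theorem is trivial unless $Q$ and $d$ exceed large constants, so assume that they do. Standard concentration gives $\Pr(\xi_0>u)\le Ce^{-cdu^2}$ for $u\le1$. Hence Lemma 6 applies outside an event of probability $Ce^{-c\min(m,d)}$.

On its complement, $2\Delta\le F(T_\Delta)\le C\varepsilon^2e^{2.1\lambda_-T_\Delta}$, so $e^{-2.1\lambda_-T_\Delta}\le C/Q$. By Lemma 5 and (B.4), an error on any trajectory implies
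$$|e_+\cdot x|\le CQ^{-3/10}\big(\|\Pi x\|+B(x)\big)\qquad\text{if }z=z',\tag{C.3}$$
$$\|\Pi_W(z-z')\|\le CQ^{-1/10}\|\Pi x\|+CQ^{-3/10}B(x)\qquad\text{if }z\ne z'.\tag{C.4}$$

These events depend only on the symbols and the initialization. By rotation invariance, the frame $U$ is uniform and independent of $\Gamma$. Moreover,
$$\mathbb E\|\Pi x\|^2\le L/d,\qquad\mathbb E\big[B(x)^2\mid\text{symbols}\big]\le\nu^2.$$

*Equal pairs.* The ratio $|e_+\cdot x|/\|\Pi x\|$ is distributed as the absolute value of one coordinate of a uniform unit vector in $\mathbb R^L$. So it is at most $u$ with probability at most $Cu$. Likewise, $\Pr(\sqrt d\,|e_+\cdot x|\le u)\le Cu$. Markov's inequality, conditional on the symbols, then gives
$$\Pr\big(|e_+\cdot x|\le uB(x)\big)\le\mathbb E\min\Big(1,\frac{u^2\nu^2}{|e_+\cdot x|^2}\Big)\le Cu\nu\sqrt d.$$
Thus (C.3) has probability at most $C(1+\nu\sqrt d)Q^{-3/10}$.

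*Unequal pairs.* Let $X=\sqrt d\,\|\Pi_W(z-z')\|/\delta(x)$. The subspace $W$ is uniform and has dimension at least two, so $\Pr(X\le u)\le Cu^2$. Event (C.4) says that $X\le Z$, where $\mathbb EZ^2\le Ch^2$ and
$$h=\big(Q^{-1/10}+\nu\sqrt d\,Q^{-3/10}\big)/\delta(x).$$
Its probability is at most $\Pr(X\le\sqrt h)+\Pr(Z\ge\sqrt h)\le Ch$. ∎

### C.2 Small steps

Fix the symbols and the initial weights. The right side of (2) has at most linear growth. So, as the step size tends to zero, the interpolated gradient descent iterates have subsequences that converge uniformly on bounded time intervals. Taking weak-$*$ limits of the factors $\phi'_{kn}$ shows that each limit is a trajectory. In particular, trajectories exist.

Along a trajectory, $\dot w_k\cdot x_n=0$ almost everywhere on the set where $w_k\cdot x_n=0$. The chain rule therefore holds for any choice at the kinks. In the variables of (2), with $M=\frac12\sum_k(a_k^2+\|\Pi w_k\|^2)$, it gives
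$$\tfrac d{dt}(\mathcal L+\eta M)=-\sum_k\big(\dot a_k^2+\|\Pi\dot w_k\|^2\big).\tag{C.5}$$

Now let $\eta=0$, and stop gradient descent at its first iterate with loss at most $\log2-\Delta$. Suppose that Lemma 6 applies. It also applies with $2\Delta$, so the stopping times are bounded along each convergent subsequence. They accumulate only at times where the limit has loss $\log2-\Delta$. By (C.5), the limiting network at every such time is its network at $T_\Delta$.

Hence, whenever every trajectory classifies $x$ correctly, so does gradient descent with all sufficiently small steps. By Fatou's lemma, the limit superior of its error probability obeys the bound of Theorem 1.

### C.3 Proof of Theorem 2

Let $O$ be the reflection in $(s_1-s_2)^\perp$. It exchanges $s_1$ and $s_2$ because they have equal length. The map $S(z;z')=(z;Oz')$ permutes the four training examples, each of mass $1/4$, and reverses their labels.

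The parameter map $(a_k,w_k)\mapsto(-a_k,Sw_k)$ is orthogonal and preserves the law of the initialization. It sends $f$ to $-f\circ S$ and preserves the loss. It also commutes with gradient steps, once the sampled examples are permuted by $S$. So the stopped network $f$ has the same law as $-f\circ S$.

A Gaussian unequal pair $x$ has the same law as $Sx$. Therefore $\Pr(f(x)<0)=\Pr(f(x)>0)\le1/2$. ∎

### C.4 Proof of Theorem 3

With probability tending to one, $\mathcal E$ holds and $\xi_0\le d^{-1/3}$. Since $\varepsilon\to0$, Lemma 6 applies. Write $T=T_\Delta$, $T^*=\lambda_-^{-1}\log(1/\varepsilon)$ and $\kappa=\kappa_L$.

**The stopping time.** Fix $h\in(0,1)$. For $t\le\min(T,(1-h)T^*)$, and as long as $\Xi\le1$, Lemma 3(a) gives $F\le C\varepsilon^{2h}$. Hence $\Xi\le(\xi_0+C\varepsilon^{2h})T^*=o(1)$ throughout this interval. Admissibility then gives
$$\Xi(T)\le1+\xi_*\big(|T-T^*|+hT^*\big).$$
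On the other hand, (C.2) and $F(T)\asymp\Delta$ give
$$2\lambda_-|T-T^*|\le C\,\Xi(T)+O(1).$$
For small $\xi_*$, these inequalities imply $|T-T^*|+\Xi(T)\le ChT^*+O(1)$. Since $h$ is arbitrary, both quantities are $o(\log d)$. Writing $\Lambda=\varepsilon^{-2}=d^{\theta+1/2}$, we obtain
$$K=d^{o(1)},\qquad e^{2\lambda_-T}=\Lambda\,d^{o(1)},\qquad e^{2\lambda_+T}=\Lambda^\kappa d^{o(1)}.$$

Normalize $\|x\|=1$. By the moment and small-ball bounds of Appendix C.1, with probability tending to one,
$$\|\Pi x\|\le d^{-1/2+o(1)},\qquad B(x)\le d^{o(1)},$$
$$|e_+\cdot x|=\|z+z'\|\,d^{-1/2+o(1)},\qquad\|\Pi_W(z-z')\|=\|z-z'\|\,d^{-1/2+o(1)}.$$
By the definition of $\theta_L$, the quantity $\Lambda^\kappa d^{-1/2}$ exceeds $\Lambda^{1/2}$ by a power of $d$ when $\theta>\theta_L$. It is smaller by a power of $d$ when $\theta<\theta_L$.

**Above the threshold.** Lemma 5 gives
$$P\le\Lambda^\kappa d^{-1/2+o(1)},\qquad N=\|z-z'\|\,\Lambda\,d^{-1/2+o(1)},\qquad|J|\le\Lambda^{1/2}d^{o(1)}.$$
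The bound on $P$ is matched from below when $\|z-z'\|\le1$, since then $\|z+z'\|\ge1$. Note that $\Lambda^{\kappa-1}=d^{-\psi_L(\theta)}$.

If $\|z-z'\|$ exceeds $\Lambda^{\kappa-1}$ by a power of $d$, then $N$ dominates $P+|J|$ and the pair is rejected. If $\|z-z'\|$ is zero, or is smaller than $\Lambda^{\kappa-1}$ by a power of $d$, then $P$ dominates $N+|J|$ and the pair is accepted. This proves parts 2 and 3.

**Below the threshold.** By Lemma 3(a) and Cauchy–Schwarz, the positive units and the centering term contribute to $\varepsilon^{-2}f(x)$ at most
$$Ke^{2\lambda_+T}\|\Pi x\|+Ke^{\lambda_+T}B(x)\le\big(\Lambda^\kappa d^{-1/2}+\Lambda^{\kappa/2}\big)d^{o(1)}.$$
This is smaller than $\Lambda^{1/2}$ by a power of $d$.

Apply (K2) to $v=z-z'$, and let $\mathcal S$ be the set of units seeded at the resulting seed. For $k\in\mathcal S$ we have $q_k\cdot v\ge0$. Lemma 4 then gives
$$\phi\big((w_k+b_k)\cdot x\big)\ge\phi(b_k\cdot x)-C\rho_k\|\Pi x\|.$$
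The set $\mathcal S$ is determined by the symbols and the initial values $a_k(0),w_k(0)$. Given these, the variables $b_k\cdot x$ are independent centered Gaussians of variance $\varepsilon^2(1-\|\Pi x\|^2)/m$. Since $|\mathcal S|\ge cm\to\infty$, Chebyshev's inequality gives $\sum_{k\in\mathcal S}\phi(b_k\cdot x)\ge c\varepsilon\sqrt m$ with probability tending to one.

By Lemma 3, the negative units therefore subtract from $\varepsilon^{-2}f(x)$ at least
$$e^{\lambda_-T}\big(K^{-1}-K\|\Pi x\|\big)=\Lambda^{1/2}d^{o(1)}.$$
Hence $f(x)<0$, which proves part 1. ∎

### C.5 Proof of Theorem 4

For a small constant $h>0$, set $\eta_1=(1-2h)\lambda_-$ and $\eta_2=(1-h)\lambda_-$. We work on $\mathcal E\cap\{\xi_0\le h^2\}$, which has the required probability.

We first show that all times are admissible. Let $Y=\frac12\sum_n\omega_ny_nf(x_n)$, so that $|Y|\le F/2$. The network is uncentered, so $Y=\sum_ka_kG(w_k)$ in the variables of (2). By (B.1), $Y\le(\lambda_-+C\xi_0)M$. Considering the two signs of $Y$ separately gives
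$$Y-\eta M\le ChF.$$
By (C.5), $\mathcal L+\eta M\le\log2+C\varepsilon^2$ at all times. Combining this with (C.1),
$$c\min(F^2,F)\le\sum_n\omega_n\log\cosh\tfrac12f(x_n)\le Y-\eta M+C\varepsilon^2\le ChF+C\varepsilon^2.$$
For small $h$ and $\varepsilon$, it follows that $F\le C(h+\varepsilon)$ at all times. So every time is admissible.

Now apply Lemma 5 and (B.4) as $t\to\infty$. If $\Pi_W(z-z')\ne0$, then $N$ eventually exceeds $P+|J|$. If $z=z'$ and $e_+\cdot x\ne0$, then $N=0$ and $P$ eventually exceeds $|J|$. This proves parts 1 and 2.

Finally, suppose that $F\to0$. Then $\Xi(t)\le(h^2+o(1))t$. Applying Lemma 5 to a *different* training example gives, for large $t$,
$$F\ge c\varepsilon^2\exp\big((2h\lambda_--Ch^2-o(1))\,t\big).$$
For small $h$ the right side diverges, a contradiction. ∎

### C.6 Proof of Theorem 5

We work in Setting II on the event $\mathcal E$, which does not depend on $\gamma$. Appendix A gives $\lambda_+<\lambda_-$.

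As long as $\Xi\le1$, Lemma 3(a) gives $F(t)\le C\varepsilon^2e^{2\lambda_-t}$. Both this bound and its integral tend to zero uniformly on $[0,t_\gamma]$. Hence $t=t_\gamma$ is admissible for large $\gamma$, with $\Xi\to0$ and $\max\xi\to0$. By Lemma 3(b), each unit seeded at a seed $e$ of sign $\sigma$ then satisfies
$$w_k+b_k=\tau_k\big(e+o(1)\big),\qquad|a_k|\tau_k\ge c\varepsilon^2e^{2\lambda_\sigma t}/m.$$

Let $H_-$ be the hyperplane orthogonal to the $q$ component of $e_-$. If $z-z'\notin H_-$, one of $\pm e_-$ has positive inner product with $x$. The negative units therefore contribute at most $-c_x\varepsilon^2e^{2\lambda_-t}$ to $f(x)$, for some $c_x>0$.

On any fixed pair, the positive units and the centering term contribute $O(\varepsilon^2e^{2\lambda_+t})$. On a fixed equal pair, the negative units contribute $O(\varepsilon^2e^{\lambda_-t})$, by Lemmas 3(a) and 4. Both quantities are $o(\varepsilon^2e^{2\lambda_-t})$, which proves part 1.

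For part 2, let $H_+$ be the hyperplane orthogonal to the $p$ component of $e_+$. If $z\notin H_+$, the units seeded at one of $\pm e_+$ contribute at least $c_z\varepsilon^2e^{2\lambda_+t}$ to $f(z;z)$, for some $c_z>0$. The other positive units contribute nonnegatively. The negative units and the centering term contribute $O(\varepsilon^2e^{\lambda_-t})$. Since $2\lambda_+>\lambda_-$, we have $f(z;z)>0$ for all large $\gamma$. ∎
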